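# Sharp risk bounds for double fused Lasso regression with matrix and vector valued predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The double fused Lasso of Li, Kong and Su penalizes an $m\times q$ coefficient matrix by its nuclear norm and the total variation of its columns, and a $p$-vector by the fused Lasso. Their risk bound has order $(mq+p)/n$ at best and requires $n\ge mq$. In this paper, we replace $mq$ by an effective dimension that reflects both matrix penalties, in linear and in logistic regression. For rank $r$ and $K\ge r$ constant pieces of comparable length per column, this dimension has order $rq+\min\{rm,\,K\sqrt{rq}\log(e+(m/K)\sqrt{r/q})\}$. Under random designs, a sample size of the same order suffices. In the linear model, matching lower bounds hold for every choice of tuning parameters, and either matrix penalty alone can be worse by a polynomial factor. Over low-rank matrices of bounded variation, the estimator attains the minimax rate with no logarithmic loss.

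**MSC2020 subject classifications:** Primary 62J07, 62J12; secondary 62C20.

**Keywords and phrases:** Fused Lasso, matrix-variate regression, minimax rate, nuclear norm, risk bound.

## 1. Introduction

Many studies record a matrix of measurements and a list of covariates for each observation. A typical matrix holds $q$ channels at $m$ time points, such as the hourly weather readings used in [11] to forecast bike rentals. On a fine time grid, the number of coefficients easily exceeds the sample size. Following [25], consider the linear model

$$y_i=\langle X_i,B^*\rangle+\langle z_i,\gamma^*\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\mathbb R^{m\times q}$ and $z_i\in\mathbb R^p$. For a binary response, the model is

$$\operatorname{logit}P(y_i=1\mid X_i,z_i)=\langle X_i,B^*\rangle+\langle z_i,\gamma^*\rangle.\tag{1.2}$$

Li, Kong and Su [11] estimate the coefficients by solving

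$$\min_{B,\gamma}\ \mathcal L(B,\gamma)+\lambda_1\|B\|_*+\lambda_2\mathrm{TV}(B)+\lambda_3\|\gamma\|_1+\lambda_4\mathrm{TV}(\gamma),\tag{1.3}$$

where $\mathrm{TV}$ sums the absolute differences of successive entries within each column. The estimator is called DFMR for the least squares loss and DFMLR for the logistic loss. Their Theorems 3.1 and 3.2 bound the squared error by a multiple of $(mq+p)/n$ plus a penalty term, under conditions that force $n\ge\max\{mq,p\}$. Unpenalized least squares already has this rate, so the bound shows no gain from the penalties.

Each penalty is well understood on its own. The nuclear norm replaces $mq$ by $r(m+q)$ at rank $r$ [6, 15]. Total variation attains the minimax rate for a sequence of bounded variation [5, 13]. For a sequence with $K$ long constant pieces, its effective dimension is $K\log(em/K)$ in denoising [9], with further logarithmic factors in [4, 16] and, for Gaussian designs, in [7]. If the pieces may be short, about $\sqrt{mK}$ Gaussian measurements are needed [3]. The fused Lasso with vector predictors is treated in [23], and a recent fused matrix regression is shown to be $\sqrt n$-consistent in fixed dimension in [12].

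For sums of penalties, the best known results are negative. Oymak et al. [18] showed that a weighted sum of the $L_1$ and nuclear norms needs, in order, as many measurements as the better of the two; see also [10]. They list the nuclear norm with total variation among combinations used in practice, but their lower bound is not tight for total variation. Guarantees that combine low rank and smoothness have been obtained in completion problems for a different penalty, the nuclear norm of the differences [24].

In this paper, we determine what the sum in (1.3) achieves. Suppose that $B^*$ has rank $r$ and each column has $K\ge\max\{r,2\}$ constant pieces of length comparable to $m/K$. The matrix part then contributes $\sigma^2d/n$ to the squared error, with $d$ as in Table 1. We know of no earlier bound for (1.3) that is polynomially smaller than both single-penalty rates.

*Table 1. Worst-case effective dimension. The last three rows refer to the best tuning.*

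| Method | Order of $d$ |
|---|---|
| Bound in [11] | $mq$ |
| Nuclear norm alone | $r(m+q)$ |
| Total variation alone | $qK\log(em/K)$ |
| Both penalties (Theorems 3.1 and 4.1) | $rq+\min\{rm,\ K\sqrt{rq}\,\log(e+\frac mK\sqrt{r/q})\}$ |

Section 2 introduces the parameter classes and the tuning. Section 3 gives the risk bounds and Section 4 the lower bounds. Examples follow in Section 5, and Section 6 concludes. All proofs are in the Appendix.

We use the following notation. The Euclidean and Frobenius norms are both written $\|\cdot\|$, the spectral norm is $\|\cdot\|_{\rm op}$, and $\|\cdot\|_1$ is the entrywise $L_1$ norm. The difference matrix $A$ is given by $(Au)_i=u_{i+1}-u_i$, so that $\mathrm{TV}(B)=\|AB\|_1$. The letters $g$ and $G$ denote a vector and an $m\times q$ matrix of independent standard normal variables. The Gaussian width of a set is $w(T)=E\sup_{h\in T}\langle g,h\rangle$. A convex function $f$ has subdifferential $\partial f(x)$ and directional derivative $f'(x;h)$. We put $\log_+=\max\{\log,0\}$. Positive constants $c,C$ may change from line to line and depend only on $\kappa_0,\kappa_1,a$ below.

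## 2. Model reformulation and tuning

### 2.1. Model reformulation

Write $x_i=(\mathrm{vec}(X_i),z_i)$ and $\theta=(\mathrm{vec}(B),\gamma)$. Up to an additive constant, both losses have the form

$$\mathcal L(\theta)=\sum_{i=1}^n\{b(\langle x_i,\theta\rangle)-y_i\langle x_i,\theta\rangle\},$$

with $b(x)=x^2/2$ or $b(x)=\log(1+e^x)$. We take

$$\lambda_j=a\sigma\sqrt n\,\mu_j,\qquad j=1,\dots,4,\tag{2.1}$$

where $a$ is a constant and $\sigma$ is the noise level, with $\sigma=1$ in (1.2). Put

$$f_1(B)=\mu_1\|B\|_*+\mu_2\mathrm{TV}(B),\qquad f_2(\gamma)=\mu_3\|\gamma\|_1+\mu_4\mathrm{TV}(\gamma).$$

The weights $\mu_3,\mu_4\ge0$ are arbitrary. They enter through the standard quantity [17]

$$d_\gamma=E\,\mathrm{dist}^2(g,\partial f_2(\gamma^*)).$$

For $\mu_3=\mu_4=0$ it equals $p$. If $\gamma^*$ has $s_2\ge1$ nonzero entries, then $\mu_3=\sqrt{2\log(p/s_2)}$ and $\mu_4=0$ give

$$d_\gamma\le s_2(1+\mu_3^2)+pe^{-\mu_3^2/2}=2s_2\log(ep/s_2).$$

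Any sharper estimate of $d_\gamma$ can be substituted below. Our contribution concerns the matrix part.

### 2.2. Parameter classes and tuning

Let $1\le r\le\min\{m,q\}$. We consider three classes of matrices of rank at most $r$.

- $\mathcal P(r,K,L)$, for positive integers with $KL\le m$. Each column can be divided into at most $K$ intervals of length at least $L$ on which it is constant. The intervals may depend on the column.
- $\mathcal S(r,s)$, for $1\le s\le(m-1)q$. The matrix $AB$ has at most $s$ nonzero entries. These are the parameters used in [11].
- $\mathcal V(r,v)$, for $v>0$. Here $\mathrm{TV}(B)\le v\sigma/\sqrt n$.

Their effective dimensions are

$$\begin{aligned}
d_{\mathcal P}&=rq+\min\Big\{rm,\ \sqrt{rq}\,\Big[\sqrt{mK/L}+K\log_+\big(L\sqrt{r/q}\big)\Big]\Big\},\\
d_{\mathcal S}&=\min\big\{r(m+q),\ rq+\sqrt{rms},\ q+\sqrt{qms}\big\},\\
d_{\mathcal V}&=\min\big\{r(m+q),\ rq+(rmv^2)^{1/3},\ q+(qmv^2)^{1/3}\big\}.
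\end{aligned}\tag{2.2}$$

Let $C_0$ be a sufficiently large absolute constant. We choose the weights as follows.

**(T1)** For $\mathcal P$, put $\rho=\sqrt{q/r}$ and $\ell=\rho^{-1}\sqrt{mL/K}$. If $\ell\ge1$, take
$$\mu_1=C_0\sqrt{q+m/\ell+K\rho\log(2\ell)},\qquad \mu_2=\sqrt\ell.$$

**(T2)** For $\mathcal S$ and $\mathcal V$, put $k=r$ if the second term attains the minimum in (2.2), and otherwise $k=q$ if the third does. Let $\ell=\sqrt{km/s}$ for $\mathcal S$ and $\ell=(km/v)^{2/3}$ for $\mathcal V$. Take $\mu_2=\sqrt\ell$, with $\mu_1=C_0\sqrt{q+m/\ell}$ for the second term and $\mu_1=0$ for the third.

**(T3)** In all remaining cases the effective dimension equals $r(m+q)$. Take $\mu_1=C_0\sqrt{m+q}$ and $\mu_2=0$.

In (T1) and (T2), $\mu_1$ can be far below its usual size $\sqrt{m+q}$. The total variation penalty absorbs the rapid oscillations of the noise in each column. The nuclear norm then has to dominate only the remainder, whose spectral norm is much smaller.

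## 3. Consistency

### 3.1. DFMR

Let $\kappa_0,\kappa_1$ be positive constants. We use the following conditions.

**Condition 1.** The $x_i$ are deterministic, and all eigenvalues of $n^{-1}\sum_ix_ix_i^T$ lie in $[\kappa_0,\kappa_1]$.

**Condition 2.** The $x_i$ are i.i.d. with mean zero. For every unit vector $u$, $E\langle x_i,u\rangle^2\ge\kappa_0$ and $\|\langle x_i,u\rangle\|_{\psi_2}\le\kappa_1$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**Condition 3.** The $\varepsilon_i$ are independent of each other and of the design, with mean zero and $\|\varepsilon_i\|_{\psi_2}\le\sigma$.

Condition 1 follows from the assumptions of [11, Theorem 3.1]. Those assumptions bound the eigenvalues of the two diagonal blocks of the Gram matrix, and bound the off-diagonal block by half the smaller lower bound. Condition 2 is an alternative that permits $n\ll mq+p$.

**Theorem 3.1.** *In model (1.1), assume Condition 3 and either Condition 1 or Condition 2. Let $B^*$ belong to one of the three classes, and let $d$ be its effective dimension. Use the tuning of Section 2 with $a\ge a_0$, where $a_0$ depends only on $\kappa_0,\kappa_1$. Let $t\ge1$, and under Condition 2 suppose that $n\ge C(d+d_\gamma+t)$. Then, with probability at least $1-4e^{-t}$, problem (1.3) has a solution and every solution satisfies*

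$$\|\hat B-B^*\|^2+\|\hat\gamma-\gamma^*\|^2\le C\sigma^2\,\frac{d+d_\gamma+t}{n}.\tag{3.1}$$

Since $d\le2mq$ and $d_\gamma=p$ is always available, the rate is never worse than that of [11]. For bounded $\sigma$, consistency now needs only $(d+d_\gamma)/n\to0$. No incoherence or minimum signal strength is assumed.

### 3.2. DFMLR

**Condition 4.** The pairs $(x_i,y_i)$ are i.i.d., Condition 2 holds, and $E[b''(\langle x_i,\theta^*\rangle)\langle x_i,u\rangle^2]\ge\kappa_0$ for every unit vector $u$.

This is a population version of the Fisher information conditions in [11, Theorem 3.2]. The sample version used there cannot hold when $n<mq$.

**Theorem 3.2.** *In model (1.2), assume Condition 4. Let $B^*$, $d$ and the tuning be as in Theorem 3.1, with $\sigma=1$. If $t\ge1$ and $n\ge C(d+d_\gamma+t)$, then the conclusion of Theorem 3.1 holds for the DFMLR estimator.*

## 4. Optimality

In this section the model is (1.1), the errors are i.i.d. $N(0,\sigma^2)$ and independent of the design, and $\gamma^*$ is arbitrary.

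### 4.1. Lower bounds for every tuning

**Theorem 4.1.** *Let $q,K\ge2$, $r\le\min\{K,q\}$ and $KL\le m$. Consider one of the following sets of tunings $\lambda\in[0,\infty)^4$, with the stated value of $d$:*

- *(a) all tunings, with $d=d_{\mathcal P}$;*
- *(b) those with $\lambda_2=0$, with $d=r(m+q)$;*
- *(c) those with $\lambda_1=0$, with $d=q(\sqrt{mK/L}+K\log L)$.*

*There is $B_0\in\mathcal P(r,K,L)$, the same in (b) and (c), such that the following holds. Given $n$, $\sigma$ and $R_0>0$, let $B^*=\vartheta B_0$ with $\vartheta$ sufficiently large.*

*(i) Under Condition 1, with probability at least $1-e^{-cd}$, every solution for every tuning in the set satisfies $\|\hat\theta-\theta^*\|^2\ge c\sigma^2d/n$.*

*(ii) Suppose that the $x_i$ are i.i.d. $N(0,I)$ and $n\le cd$. With probability at least $1-2e^{-cd}$, every solution for every tuning in the set with $\lambda_1+\lambda_2>0$ satisfies $\|\hat B-B^*\|>R_0$.*

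The events are uniform in $\lambda$, so data-driven tuning is covered. Case (a) shows that $d_{\mathcal P}$, including its logarithm, cannot be reduced in either the risk bound or the sample size condition of Theorem 3.1. Taking $L=1$ and $K=\lfloor s/q\rfloor+1$ shows the same for $d_{\mathcal S}$ when $s\ge rq$.

### 4.2. Minimax lower bounds

**Theorem 4.2.** *Assume Condition 1 or Condition 2. Every estimator $\tilde B$, even one that knows $\gamma^*$, satisfies*

$$\sup_{B^*\in\mathcal V(r,v)}P\big(\|\tilde B-B^*\|^2\ge c\sigma^2d_{\mathcal V}/n\big)\ge1/8.$$

*If $r\le K$, the same holds over $\mathcal P(r,K,L)$ with $r(q+K)$ in place of $d_{\mathcal V}$.*

Thus, in the setting of Theorem 3.1 with $d_\gamma=O(d)$, DFMR is minimax rate optimal over $\mathcal V(r,v)$ for all $r$ and $v$. It is also optimal over $\mathcal P(r,K,L)$ when $r\le K$, $L\asymp m/K$ and $K\log(em/K)=O(\sqrt{rq})$.

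## 5. Examples

### 5.1. Piecewise constant columns

Take a standard Gaussian design with $\sigma=1$, $r=1$, $q=L=K^2$, $m=K^3$ and $d_\gamma=O(K^2)$. Then $d_{\mathcal P}\asymp K^2\log K$, while $mq=K^5$. Cases (b) and (c) of Theorem 4.1 have $d\asymp K^3$ and $d\asymp K^3\log K$.

If $K^2\log K\ll n\le cK^3$, DFMR is therefore uniformly consistent over the class. Yet there is one matrix in the class at which each single-penalty estimator has arbitrarily large error, however it is tuned.

### 5.2. Columns of bounded variation

Take $r=1$ and $m=v^2=q^3$. The minimax squared error, in units of $\sigma^2/n$, has order $q^3$ under the rank constraint alone and $q^{7/3}$ under the variation constraint alone. Under both it has order $q^2$, which the convex program (1.3) attains when $d_\gamma=O(q^2)$.

## 6. Concluding remarks

The two matrix penalties in the double fused Lasso reinforce each other, and we have found the exact order of the gain. As in [11], the theoretical tuning depends on unknown features of the coefficients, and we have not analyzed a data-driven choice. The lower bounds concern the linear model. When $d_{\mathcal P}\gg r(q+K)$, they identify the worst-case risk of DFMR but leave room for other estimators to do better.

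## Appendix A: Appendix

### A.1. Known results

**(F1)** If $F$ is 1-Lipschitz, then $\operatorname{Var}F(g)\le1$, and each tail of $F(g)-EF(g)$ at $x>0$ has probability at most $e^{-x^2/2}$ [2]. In particular, the mean and a median differ by at most one.

**(F2)** Suppose that $\|\langle\xi,u\rangle\|_{\psi_2}\le\kappa\|u\|$ for all $u$, and let $T\ni0$ be bounded. Talagrand's comparison theorem [22, Sections 8.5–8.6] gives $E\sup_T\langle\xi,h\rangle\le C\kappa w(T)$ and, with probability at least $1-2e^{-t}$,
$$\sup_T\langle\xi,h\rangle\le C\kappa\big(w(T)+\sqrt t\,\sup_T\|h\|\big).$$

**(F3)** Let $\mathbb X$ be a standard Gaussian matrix with $n$ rows, $T$ a compact set, and $g'\in\mathbb R^n$ a standard Gaussian vector independent of $g$. Gordon's inequality [8], in the form given in [20], states that
$$P\Big(\min_{\|u\|=1}\max_{h\in T}\langle u,\mathbb Xh\rangle<0\Big)\le2P\Big(\min_{\|u\|=1}\max_{h\in T}\{\langle g,h\rangle+\|h\|\langle g',u\rangle\}\le0\Big).$$

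**(F4)** For a finite convex function, $f'(x;h)$ is sublinear in $h$ and jointly upper semicontinuous [19, Corollary 24.5.1]. If $B=U\Sigma V^T$ is a compact singular value decomposition and $P_\perp Y=(I-UU^T)Y(I-VV^T)$, then
$$\partial\|B\|_*=\{UV^T+P_\perp Y:\|Y\|_{\rm op}\le1\}.$$

### A.2. Distance to the subdifferential

For $\omega\in[0,\infty)^{m-1}$, let $Q_\omega=\{A^T\xi:|\xi_i|\le\omega_i\text{ for all }i\}$. We call $i$ the edge between $i$ and $i+1$. The first lemma is a version of level-dependent wavelet thresholding [5]; non-dyadic Haar bases are used for total variation in [7].

**Lemma A.1.** *Suppose that $\{1,\dots,m\}$ is partitioned into $M$ intervals, and $\omega_i^2\ge|I|$ whenever $i$ and $i+1$ lie in the same interval $I$. Then $E\,\mathrm{dist}^2(g,Q_\omega)\le CM$.*

*Proof.* Fix $I$ and halve it recursively, as evenly as possible. At depth $j\ge0$ there are at most $2^j$ subintervals $J$ with $|J|\ge2$, and each has $|J|\le2^{1-j}|I|$. Let $h_J$ be a unit vector supported on $J$, constant on its two halves, with sum zero. These vectors and the normalized indicator of $I$ form an orthonormal basis of $\mathbb R^I$.

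Taking partial sums gives $h_J=A^T\xi_J$, where $\xi_J$ is supported on the edges inside $J$ and
$$\|\xi_J\|_\infty\le\tfrac12\|h_J\|_1\le2^{-j/2}\sqrt{|I|/2}.$$
Let $c_J$ be $\langle g,h_J\rangle$ clipped to $[-\tau_j,\tau_j]$, where $\tau_j=2^{j/4}/5$. Intervals of equal depth are disjoint, so $\xi=\sum_Jc_J\xi_J$ satisfies
$$\|\xi\|_\infty\le\tfrac15\sqrt{|I|/2}\,\sum_{j\ge0}2^{-j/4}\le\sqrt{|I|}.$$
Since $E(|g_1|-\tau)_+^2\le e^{-\tau^2/2}$, the expected squared norm of $g-A^T\xi$ on $I$ is at most $1+\sum_j2^je^{-\tau_j^2/2}\le C$. Sum over $I$. □

The next lemma links the two penalties.

**Lemma A.2.** *Let $Q_1,\dots,Q_q\subset\mathbb R^m$ be compact, convex and symmetric about zero, with $E\,\mathrm{dist}^2(g,Q_j)\le\delta$. Let $Q$ be the set of matrices whose $j$th column lies in $Q_j$ for each $j$. If $\operatorname{rank}B^*\le r$ and $\mu_1\ge2\sqrt\delta+6\sqrt q$, then*
$$E\,\mathrm{dist}^2\big(G,\ \mu_1\partial\|B^*\|_*+Q\big)\le Cr\mu_1^2.$$

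*Proof.* Let $R$ be $G$ minus its Euclidean projection onto $Q$. The map $G\mapsto R$ is odd, is 1-Lipschitz, and acts separately on the columns. The columns of $R$ are therefore independent and centered. For a unit vector $u\in\mathbb R^q$, this gives
$$E\|Ru\|^2=\sum_ju_j^2E\|R_{\cdot j}\|^2\le\delta.$$
As $\|Ru\|$ is 1-Lipschitz in $G$, (F1) yields $P(\|Ru\|>\sqrt\delta+3\sqrt q)\le e^{-9q/2}$. A union bound over a $1/2$-net of the sphere, of size at most $5^q$, shows that $\|R\|_{\rm op}\le\mu_1$ with probability greater than $1/2$.

On this event, $\mu_1UV^T+P_\perp R\in\mu_1\partial\|B^*\|_*$ by (F4). Its distance to $R$ is at most
$$\|UU^TR\|+\|(I-UU^T)RVV^T\|+\mu_1\sqrt r\le3\mu_1\sqrt r.$$
This bounds a median of the distance in the statement. That distance is 1-Lipschitz in $G$, so (F1) completes the proof. □

We now place a translate of $Q_\omega$ inside the subdifferential of one column. Weights that vanish at the jumps and interpolated sign vectors appear in [4, 16]. The additional parameter $\rho$ trades the size of the translate, which is paid in all $q$ columns, against the residual noise, which by Lemma A.2 is paid only $r$ times.

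**Lemma A.3.** *Let $\beta\in\mathbb R^m$ be constant on each piece of a partition into at most $K$ intervals of length at least $L$. For any $\rho,\ell\ge1$, there are $\omega$ and $\xi^0$ such that $A^T\xi^0+Q_\omega\subset\sqrt\ell\,\partial\mathrm{TV}(\beta)$ and*
$$\|A^T\xi^0\|^2\le CK\Big(\frac\ell L+\frac{\log(2\ell)}\rho\Big),\qquad E\,\mathrm{dist}^2(g,Q_\omega)\le C\Big(\frac m\ell+K\rho\log(2\ell)\Big).$$

*Proof.* Call $0$, $m$ and the edges between pieces knots. Let $\zeta_0=\zeta_m=0$, let $\zeta_i=\operatorname{sign}(A\beta)_i$ at the other knots, and interpolate linearly. With $e_i$ the distance from $i$ to the nearest knot, define
$$\Omega(x)=\min\{x/\rho,\sqrt{x/\rho},\sqrt\ell\},\qquad\omega_i=\Omega(e_i),\qquad\xi_i^0=\zeta_i(\sqrt\ell-\omega_i).$$
If $|\xi_i|\le\omega_i$, then $|\xi_i^0+\xi_i|\le\sqrt\ell$, and at a jump $\xi_i^0+\xi_i=\sqrt\ell\operatorname{sign}(A\beta)_i$. This proves the inclusion.

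On each piece, $e_i$ rises and then falls in steps of size at most one. By the Cauchy–Schwarz inequality,
$$\|A^T\xi^0\|^2\le2\ell\sum_{i=1}^m(\zeta_i-\zeta_{i-1})^2+2\sum_{i=1}^m(\omega_i-\omega_{i-1})^2\le\frac{8\ell K}L+4K\int_0^\infty\Omega'(x)^2\,dx.$$
The integral equals $(1+\frac14\log\ell)/\rho$, which gives the first bound.

For the second bound, assign level $0$ to edge $i$ if $\omega_i^2<2$, and level $k\ge1$ if $2^k\le\omega_i^2<2^{k+1}$. Inside a piece, the edges of each level form at most two runs. Cut at all knots, and at the first, the last and every $2^k$th edge of each run of level $k$. An uncut edge of level $k$ then lies in an interval of length at most $2^k\le\omega_i^2$, so Lemma A.1 applies.

If $2^{k+1}\le\ell$, edges of level $k$ have $e_i<2^{k+1}\rho$, so this level produces at most $CK\rho$ cuts. There are at most $\log_2\ell$ such levels. The only remaining level has $2^k>\ell/2$ and produces at most $2m/\ell+CK$ cuts. Hence $M\le C(m/\ell+K\rho\log(2\ell))$. □

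**Lemma A.4.** *Let $B^*$, $d$, $\mu_1$ and $\mu_2$ be as in Theorem 3.1. There are a nonempty compact convex set $\mathcal D_1$ and $W\ge0$ such that*
$$f_1(B^*+H)-f_1(B^*)\ge\max_{Y\in\mathcal D_1}\langle Y,H\rangle-W\quad\text{for all }H,$$
*and $E\,\mathrm{dist}^2(G,\mathcal D_1)+W\sqrt n/\sigma\le Cd$ with an absolute constant $C$.*

*Proof.* Except for $\mathcal V$ under (T2), take $\mathcal D_1=\partial f_1(B^*)$ and $W=0$. Under (T3), use Lemma A.2 with $Q_j=\{0\}$ and $\delta=m$.

Under (T1), apply Lemma A.3 to each column and then Lemma A.2. Adding the cost of the translates gives
$$E\,\mathrm{dist}^2(G,\mathcal D_1)\le Cr\Big(q+\frac m\ell+K\rho\log(2\ell)\Big)+CqK\Big(\frac\ell L+\frac{\log(2\ell)}\rho\Big).$$
We have $r\rho=q/\rho=\sqrt{rq}$ and $rm/\ell=qK\ell/L=\sqrt{rqmK/L}$. The right side is thus at most $C(rq+\Gamma)$, where
$$\Gamma=\sqrt{rq}\,\big[\sqrt{mK/L}+K\log(2\ell)\big].$$
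Since $K\le\sqrt{mK/L}$, we get $\Gamma\le(rm/\ell)(1+\log(2\ell))\le2rm$. Since $\ell=(L/\rho)\sqrt{m/(KL)}$ and $\log(2x)\le x$, we also get
$$K\log(2\ell)\le K\log_+(L/\rho)+\sqrt{mK/L}.$$
Together these show $rq+\Gamma\le2d_{\mathcal P}$.

Under (T2), use $\omega_i=\sqrt\ell$ in every column. Lemma A.1, with consecutive intervals of length $\max\{1,\lfloor\ell\rfloor\}$ and a possibly shorter last one, gives $\delta\le C(1+m/\ell)$. Put $\mathcal D_0=\mu_1\partial\|B^*\|_*+Q$. Then $E\,\mathrm{dist}^2(G,\mathcal D_0)$ is at most $Cr(q+m/\ell)$ if $\mu_1>0$, by Lemma A.2, and at most $q\delta$ if $\mu_1=0$. By the choice of $\ell$, both bounds are at most $Cd$.

For $\mathcal S$, write a point of $Q$ as $A^T\Xi$ with $|\Xi_{ij}|\le\sqrt\ell$. Reset $\Xi$ to $\sqrt\ell\operatorname{sign}(AB^*)$ on the support of $AB^*$. As $\|A\|_{\rm op}\le2$, this shows that every point of $\mathcal D_0$ is within $4\sqrt{\ell s}$ of $\partial f_1(B^*)$. Here $\ell s=\sqrt{kms}\le d$.

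For $\mathcal V$, take $\mathcal D_1=\mathcal D_0$ and $W=2\sqrt\ell\,v\sigma/\sqrt n$. The support function of $Q$ is $\sqrt\ell\,\mathrm{TV}$, and
$$\mathrm{TV}(B^*+H)-\mathrm{TV}(B^*)\ge\mathrm{TV}(H)-2\mathrm{TV}(B^*).$$
Finally, $\sqrt\ell\,v=(kmv^2)^{1/3}\le d$. □

### A.3. Common descent directions

The next lemma builds on two known hard cases for total variation: alternating jumps [3] and monotone steps [9].

**Lemma A.5.** *Let $K\ge2$, $KL\le m$ and $\rho\ge1$. There are $u\in\mathbb R^m$ with exactly $K$ constant pieces, each of length at least $L$, a matrix $\Phi\in\mathbb R^{m\times M}$ with orthonormal columns, and $\psi\in\mathbb R^m$, such that*
$$\mathrm{TV}'(u;\psi+\Phi e)\le0\ \text{ for all }e\in[-1,1]^M,\qquad\|\psi\|\le8\rho\sqrt M,$$
$$M\ge c\min\big\{m,\ \rho\big[\sqrt{mK/L}+K\log_+(L/\rho)\big]\big\}.$$

*Proof.* Give the first $K-1$ pieces length $L$, and let the last piece cover the rest. We use whichever of the following constructions has the larger $M$.

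*Alternating jumps.* Let $u=(-1)^k$ on piece $k$ and $M=\lfloor\min\{m,\rho\sqrt{mK/L}\}\rfloor$. Take as columns of $\Phi$ the normalized indicators of $M$ disjoint intervals of length $\lfloor m/M\rfloor\ge m/(2M)$. Then
$$\mathrm{TV}'(u;\Phi e)\le\mathrm{TV}(\Phi e)\le3M^{3/2}/\sqrt m.$$
Let $\psi=-\alpha u$ on the first $K-1$ pieces and $\psi=0$ on the last, where $\alpha=3M^{3/2}/((K-1)\sqrt m)$. Then $\mathrm{TV}'(u;\psi)\le-\alpha(K-1)$, and sublinearity gives the descent property. Moreover,
$$\|\psi\|^2=\frac{9M^3L}{m(K-1)}\le18\rho^2M.$$
If $L<64\rho$, this construction suffices, because $K\le\sqrt{mK/L}$.

*Monotone steps.* Suppose that $L\ge64\rho$, and let $u=k$ on piece $k$. Put $J=\lfloor\log_4(L/\lceil\rho\rceil)\rfloor\ge\frac12\log_4(L/\rho)$. In each of the first $K-1$ pieces, lay out adjacent intervals $I_1,I_2,\dots$ from the right end towards the left. Use $\lceil\rho\rceil$ intervals of each length $1,4,\dots,4^{J-1}$, in this order. Their total length is at most $L$.

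Let the normalized indicators of all these intervals form $\Phi$, so that
$$M=(K-1)\lceil\rho\rceil J\ge cK\rho\log(L/\rho).$$
Within each piece, set $\psi=2\sum_{j'\ge j}|I_{j'}|^{-1/2}$ on $I_j$, and set $\psi=0$ elsewhere. On $I_j$ we have $0\le\psi\le4\lceil\rho\rceil|I_j|^{-1/2}$, so $\|\psi\|\le8\rho\sqrt M$.

The value of $\psi$ drops by $2|I_j|^{-1/2}\ge|I_j|^{-1/2}+|I_{j+1}|^{-1/2}$ from $I_j$ to $I_{j+1}$. Thus $h=\psi+\Phi e$ is nonnegative and nondecreasing on each piece, and it vanishes on the last piece. All jumps of $u$ are positive, so
$$\mathrm{TV}'(u;h)=\sum_i(Ah)_i=h_m-h_1\le0.\qquad\square$$

**Lemma A.6.** *In each case of Theorem 4.1, there are $B_0\in\mathcal P(r,K,L)$ and a compact convex subset $\mathcal K$ of the unit ball with $w(\mathcal K)^2\ge cd$ and the following property. Let $\nu$ and $\tau$ be the directional derivatives of $\|\cdot\|_*$ and $\mathrm{TV}$ at $B_0$. Then $\nu<0$ on $\mathcal K$ in cases (a) and (b), and $\tau<0$ on $\mathcal K$ in cases (a) and (c). The same $B_0$ serves in (b) and (c).*

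*Proof.* Apply Lemma A.5 with $\rho=\sqrt{q/r}$ in case (a) and $\rho=1$ otherwise. Put $r'=\max\{1,\lfloor r/2\rfloor\}$, so that $r/3\le r'\le q/2$.

Choose $U\in\mathbb R^{m\times r'}$ with orthonormal columns that are constant on the pieces of $u$, the first being $u/\|u\|$. Choose $V\in\mathbb R^{q\times r'}$ with orthonormal columns, the first being $\mathbf 1/\sqrt q$. Let $B_0=U\operatorname{diag}(1,\eta,\dots,\eta)V^T$, with $\eta>0$ so small that every column has the same jump signs as $u$. Writing $Z=UV^T$, we have
$$\nu(H)=\langle Z,H\rangle+\|P_\perp H\|_*,\qquad\tau(H)=\sum_j\mathrm{TV}'(u;H_{\cdot j}).$$
If the columns of $H$ are constant on the pieces, then $\tau(H)=\langle\operatorname{sign}(Au),AH\mathbf 1\rangle$. In particular, $\nu(-Z)=-r'$ and $\tau(-Z)=-\sqrt q\,\mathrm{TV}(u)/\|u\|<0$.

Both $\nu$ and $\tau$ vanish on the subspace $\{UY:YV=0\}$, whose dimension is $r'(q-r')\ge rq/6$. Translate its unit ball by $-Z/\sqrt{r'}$ and divide by two. This gives a set on which both derivatives are negative and whose squared width is at least $crq$.

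Next, for $\alpha>0$, consider
$$\mathcal K_\alpha=\{\Phi S+\psi\mathbf 1^T-\alpha Z:\ S\in[-1,1]^{M\times q}\}.$$
Its width is $E\|\Phi^TG\|_1=\sqrt{2/\pi}\,Mq$. By Lemma A.5 and sublinearity, $\tau<0$ on $\mathcal K_\alpha$.

In case (a), take $\alpha=10q\sqrt M/r'$. Every $H\in\mathcal K_\alpha$ satisfies
$$\nu(H)\le\sqrt q\,\|S\|+\sqrt q\,\|\psi\|-\alpha r'\le9q\sqrt M-10q\sqrt M<0,$$
$$\|H\|\le\sqrt{Mq}+8q\sqrt{M/r}+\alpha\sqrt{r'}\le27q\sqrt{M/r}.$$
After rescaling into the unit ball, the squared width is at least $crM\ge c(d_{\mathcal P}-rq)$. Take the wider of the two sets constructed.

In case (b), repeat this computation with $\Phi=I_m$, $M=m$ and $\psi=0$. Only $\nu<0$ is required, and the squared width is at least $crm$. Again take the wider set.

In case (c), take $\alpha=1/\sqrt{r'}$. Then $\|H\|\le10\sqrt{Mq}$ on $\mathcal K_\alpha$, so the rescaled set has squared width at least $cMq$. This is at least $cd$, since $\sqrt{mK/L}+K\log L\le2m$. □

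### A.4. Proofs

*Proof of Theorems 3.1 and 3.2.* We pass from Lemma A.4 to the risk by a standard localization argument, using the small-ball method [14] for random designs.

Let $\mathcal D=\mathcal D_1\times\partial f_2(\gamma^*)$ and $F(h)=\max_{Y\in\mathcal D}\langle Y,h\rangle$. Let $\Delta$ be an absolute multiple of $d+d_\gamma+t$ that bounds $E\,\mathrm{dist}^2(g,\mathcal D)$, $W\sqrt n/\sigma$ and $t$. Define
$$N(h)=F(h)+2\sqrt\Delta\,\|h\|,\qquad T=\{h:N(h)\le1\}.$$
Jensen's inequality gives $\mathrm{dist}(0,\mathcal D)\le\sqrt\Delta$, so $N(h)\ge\sqrt\Delta\,\|h\|$. Also $\langle g,h\rangle\le F(h)+\mathrm{dist}(g,\mathcal D)\|h\|$. Hence
$$\sup_T\|h\|\le\Delta^{-1/2},\qquad w(T)\le2.\tag{A.1}$$

**Step 1.** We bound the score. Put $\eta_i=\langle x_i,\theta^*\rangle$, $\varepsilon_i=y_i-b'(\eta_i)$ and $\xi=n^{-1/2}\sum_i\varepsilon_ix_i$.

Under Conditions 1 and 3, $\xi$ satisfies the hypothesis of (F2) with constant $C\sigma$. Under Conditions 2 and 3, it does so conditionally on $\varepsilon$ whenever $\|\varepsilon\|^2\le C\sigma^2n$. This event has probability at least $1-e^{-n}\ge1-e^{-t}$. Under Condition 4, the hypothesis holds because the $\varepsilon_ix_i$ are independent and centered, and $|\varepsilon_i|\le1$.

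By (F2), (A.1) and homogeneity, there is $a_0\ge1$ such that, with probability at least $1-3e^{-t}$,
$$\langle\xi,h\rangle\le\tfrac12a_0\sigma N(h)\quad\text{for all }h.\tag{A.2}$$

**Step 2.** We bound the curvature. Let
$$\mathcal E(h)=\sum_i\{b(\eta_i+\langle x_i,h\rangle)-b(\eta_i)-b'(\eta_i)\langle x_i,h\rangle\}\ge0$$
and $\mathcal U=\{u:\|u\|=1,\ N(u)\le6\sqrt\Delta\}$. We claim that, for some $\kappa\in(0,1]$ depending only on $\kappa_0,\kappa_1$, with probability at least $1-e^{-t}$,
$$\mathcal E(\delta u)\ge\kappa n\delta^2\quad\text{for all }u\in\mathcal U.\tag{A.3}$$
Here $\delta>0$ is arbitrary in the linear model, and $0<\delta\le1$ in the logistic model. Under Condition 1 the claim is immediate.

For random designs, put $\tilde x_i=x_i1\{|\eta_i|\le T_0\}$. In the linear model take $T_0=\infty$. In the logistic model $b''(x)\le e^{-|x|}$, so a large constant $T_0$ gives
$$E\langle\tilde x_i,u\rangle^2\ge\kappa_0-e^{-T_0}E\langle x_i,u\rangle^2\ge\kappa_0/2$$
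for all unit $u$. In both models the fourth moments are bounded. The Paley–Zygmund inequality gives constants $\alpha,\beta\in(0,1]$ with $P(|\langle\tilde x_i,u\rangle|\ge2\alpha)\ge\beta$.

Let $\chi(x)=\min\{1,(|x|/\alpha-1)_+\}$. This function is $1/\alpha$-Lipschitz and lies between $1\{|x|\ge2\alpha\}$ and $1\{|x|\ge\alpha\}$. Apply symmetrization, contraction and the bounded differences inequality [2]. Bound the symmetrized linear process by (F2), using $\mathcal U\subset6\sqrt\Delta\,T$. With probability at least $1-e^{-t}$, we obtain
$$\inf_{u\in\mathcal U}\sum_i\chi(\langle\tilde x_i,u\rangle)\ge n\beta-C\sqrt{n\Delta}-\sqrt{nt/2}\ge n\beta/2,$$
because $n\ge C\Delta$.

Thus, for each $u\in\mathcal U$, at least $n\beta/2$ indices satisfy $|\eta_i|\le T_0$ and $|\langle x_i,u\rangle|\ge\alpha$. Each summand of $\mathcal E(h)$ increases as $\langle x_i,h\rangle$ moves away from zero. Each such index therefore contributes at least $\frac12\alpha^2\delta^2\inf_{|x|\le T_0+1}b''(x)$ to $\mathcal E(\delta u)$. This proves (A.3).

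**Step 3.** Work on the events (A.2) and (A.3). Let $\delta=(4a/\kappa)\sigma\sqrt{\Delta/n}$. Then $W\le\delta\sqrt\Delta$, and in the logistic model the sample size condition ensures $\delta\le1$.

Suppose that $\|h\|=\delta$ and that the objective at $\theta^*+h$ does not exceed its value at $\theta^*$. By Lemma A.4,
$$\mathcal E(h)-\sqrt n\,\langle\xi,h\rangle+a\sigma\sqrt n\,(F(h)-W)\le0.$$
Substituting $F(h)=N(h)-2\delta\sqrt\Delta$ and (A.2) gives
$$\mathcal E(h)+\tfrac12a\sigma\sqrt n\,N(h)\le3a\sigma\delta\sqrt{n\Delta}=\tfrac34\kappa n\delta^2.$$
Both terms on the left are nonnegative. Hence $h/\delta\in\mathcal U$ and $\mathcal E(h)<\kappa n\delta^2$, which contradicts (A.3).

The objective is therefore larger on the sphere of radius $\delta$ about $\theta^*$ than at its center. By convexity, a minimizer exists and all minimizers lie inside this sphere. This is (3.1). □

*Proof of Theorem 4.1.* Take $B_0$ and $\mathcal K$ from Lemma A.6. By (F4) and compactness, the strict inequalities in that lemma persist for all $H\in\mathcal K$ at every matrix within some distance $\delta_0>0$ of $B_0$. By homogeneity, they hold within distance $\vartheta\delta_0$ of $B^*$. Choose $\vartheta$ so that $\vartheta\delta_0\ge\max\{R_0,\sigma\sqrt{d/n}\}$. It suffices to consider solutions with $\|\hat B-B^*\|\le\vartheta\delta_0$.

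(i) We test the optimality condition against descent directions, in the spirit of the noise barrier of [1]. At $\hat\theta$, the derivative of the objective in the direction $(H,0)$ is nonnegative. For $H\in\mathcal K$, that of the penalty is nonpositive. Thus
$$\sum_i\varepsilon_i\langle X_i,H\rangle\le\sum_i\langle x_i,\hat\theta-\theta^*\rangle\langle X_i,H\rangle\le n\kappa_1\|\hat\theta-\theta^*\|.$$
The supremum of the left side over $\mathcal K$ does not depend on $\lambda$. Its mean is at least $\sigma\sqrt{n\kappa_0}\,w(\mathcal K)$ by the Sudakov–Fernique inequality [22]. It is $\sigma\sqrt{n\kappa_1}$-Lipschitz in $\varepsilon/\sigma$. By (F1), it is at least $\frac12\sigma\sqrt{n\kappa_0}\,w(\mathcal K)$ with probability at least $1-\exp(-\kappa_0w(\mathcal K)^2/(8\kappa_1))$. Since $w(\mathcal K)^2\ge cd$, this proves (i).

(ii) Let $\mathbb XH=(\langle X_i,H\rangle)_{i\le n}$. If $0\notin\mathbb X\mathcal K$, separation gives a unit vector $u$ with $\max_{\mathcal K}\langle u,\mathbb XH\rangle<0$. For $c$ small enough, $n\le cd$ implies $\sqrt n\le w(\mathcal K)/2$. Then (F3) and (F1) yield
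$$P(0\notin\mathbb X\mathcal K)\le2P\Big(\max_{\mathcal K}\langle G,H\rangle-\|g'\|\le0\Big)\le2e^{-w(\mathcal K)^2/16}.$$
Outside this event, some $H\in\mathcal K$ has $\mathbb XH=0$. A small step along $H$ leaves the loss unchanged and strictly lowers the penalty when $\lambda_1+\lambda_2>0$. So no solution has $\|\hat B-B^*\|\le\vartheta\delta_0$. □

*Proof of Theorem 4.2.* We use Assouad's method [21]. Partition $\{1,\dots,m\}$ into $M$ intervals of length at least $\lfloor m/M\rfloor$, and let their normalized indicators form $\Phi$. For $q'\le q$ and $S\in\{-1,1\}^{M\times q'}$, let $B_S$ be $\delta\Phi S$ padded with zero columns, where $\delta=c_1\sigma/\sqrt n$.

Choose $c_1\le1/3$ so small that the Kullback–Leibler divergence between models differing in one sign is at most $1/2$. Their total variation distance is then at most $1/2$. Under the uniform prior, any estimator of $S$ makes at least $Mq'/4$ errors on average, and hence at least $Mq'/8$ errors with probability at least $1/8$. Each wrong sign in the first $q'$ columns of $\Phi^T\tilde B$ costs at least $\delta^2$. Therefore
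$$\max_SP_S\big(\|\tilde B-B_S\|^2\ge\delta^2Mq'/8\big)\ge1/8.\tag{A.4}$$

The rank of $B_S$ is at most $\min\{M,q'\}$, and $\mathrm{TV}(B_S)\le2q'(M-1)\delta\sqrt{2M/m}$. The latter is at most $v\sigma/\sqrt n$ if $M=1$ or $M\le(mv^2/q'^2)^{1/3}$. For $(q',M_0)=(q,r)$ and for $(q',M_0)=(r,m)$, take
$$M=\max\big\{1,\big\lfloor\min\{M_0,(mv^2/q'^2)^{1/3}\}\big\rfloor\big\}.$$
Both families lie in $\mathcal V(r,v)$. The larger value of $Mq'$ is at least a constant multiple of
$$q+\min\{rq,(qmv^2)^{1/3}\}+\min\{rm,(rmv^2)^{1/3}\}.$$
If $(qmv^2)^{1/3}\le rq$, this sum is at least the third term in the definition of $d_{\mathcal V}$. Otherwise it is at least the minimum of the first two terms. Now (A.4) proves the first assertion.

For the second, use $(M,q')=(r,q)$ and $(M,q')=(K,r)$. Since $\lfloor m/M\rfloor\ge L$, both families lie in $\mathcal P(r,K,L)$. □
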